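# Bayesian network specifications capture PP with one connective and one quantifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cozman and Mauá showed that relational Bayesian network specifications written in full first-order logic capture the complexity class PP. This paper shows that almost all of the logic can be discarded. We keep their framework, where an input structure is given as evidence on root or defined predicates, and we consider structures with at least two elements. First, we prove that PP is captured by specifications that use only disjunction, universal quantification and fair coins, with no negation and no equality. Dually, conjunction and existential quantification suffice when the conditioning predicate is observed to be false. We then classify, under the original acceptance rule, all sets of operators among $\neg,\wedge,\vee,\exists,\forall$ that contain a binary connective. Such a set captures PP exactly when it contains a quantifier and is none of $\{\wedge,\exists\}$, $\{\wedge,\forall\}$, $\{\vee,\exists\}$. Finally, we examine inputs that are confined to root predicates, and we show that comparing the probabilities of two conjunctive queries over all domain sizes $n\ge2$ is undecidable.

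**Keywords:** Bayesian networks, finite model theory, descriptive complexity, conjunctive queries, probabilistic logic

## 1. Introduction

A relational specification describes one Bayesian network for each finite domain. It lists a few independent random predicates and defines further predicates from them by logical formulas. Cozman and Mauá [4] determined what such specifications can express. When definitions may use all of function-free first-order logic, the properties of finite structures that are decided by a single inference are exactly those in PP. Their proof simulates a Turing machine with the help of negation, equality and alternating quantifiers.

Many modeling languages offer much less. Conjunctive queries, for instance, have only conjunction and existential quantification. How much of the logic does the theorem really need? One might expect it to need a great deal. A formula without negation and equality is monotone in its predicates, and cannot even say that two elements are distinct. Moreover, well-known tractable cases of inference lie in fragments of this kind [3,4].

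We show that one connective and one quantifier are enough. On structures with at least two elements, and with evidence allowed on defined predicates, PP is captured by specifications in which every definition unfolds to a single positive clause. By duality it is also captured by specifications in which every definition unfolds to a conjunctive query, provided the conditioning predicate is observed to be false. All random predicates can be fair coins, and no quantified definition needs more than three atoms.

The closest earlier result is due to Beame, Van den Broeck, Gribkoff and Suciu [1]. They exhibit a conjunctive query, and a positive clause, whose symmetric weighted model counting problem is $\#\mathsf P_1$-hard. Their reduction passes through negative weights and recovers its answer from many oracle calls. A capturing theorem has neither resource: one specification must decide the property with genuine probabilities, on the unordered input domain, by one comparison with $1/2$. To our knowledge no such theorem has appeared for negation-free specifications.

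Section 2 defines the fragments we study. Section 3 reviews related results on counting and derives a normal form. Section 4 proves the main theorem, and Section 5 determines which sets of operators suffice. Section 6 treats inputs at the roots and the comparison of queries. Section 7 lists some open questions.

## 2. Specifications and their fragments

We follow [4]. A *relational Bayesian network specification*, or RELBN, has a finite vocabulary of predicates. Each predicate is either a *root*, with a rational probability called its *assessment*, or is *defined* by a first-order formula. Definitions are not recursive and contain no constants or function symbols. Variables may repeat inside an atom. A predicate of arity zero is a *proposition*.

Over a finite domain, the groundings of the roots are independent, each true with the assessed probability. The definitions determine all other groundings.

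**Definition 1.** Let $O\subseteq\{\neg,\wedge,\vee,\exists,\forall\}$. An *$O$-specification* is a RELBN whose definitions are built from atoms, without equality, by operators in $O$. We call $\{\wedge,\exists\}$-specifications *conjunctive* and $\{\vee,\forall\}$-specifications *clausal*. □

By unfolding definitions, each predicate of a conjunctive specification becomes an existentially quantified conjunction of root atoms, that is, a conjunctive query. Each predicate of a clausal specification becomes a positive clause.

**Example 1.** Take roots $\mathsf{calls}$ and $\mathsf{answered}$, both with assessment $1/2$, and the definition
$$\mathsf{contact}(x)\equiv\exists y\,\big(\mathsf{calls}(x,y)\wedge\mathsf{answered}(x,y)\big).$$
If $\mathsf{contact}(a)$ is observed to be false, the groundings $\mathsf{calls}(a,b)$ remain independent, and each now has probability $1/3$. If it is observed to be true, very little changes on a large domain, as that event has probability $1-(3/4)^n$ on $n$ elements. We later use this effect to read the input. □

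Fix a finite input vocabulary $\mathcal V$. Throughout, $n$ is the size of the domain and **we assume $n\ge2$**, a common convention in descriptive complexity [8]. Structures are encoded as strings in the usual way, with length at least $n$.

Suppose the vocabulary of a RELBN contains $\mathcal V$ and two distinguished propositions $A$ and $B$. A $\mathcal V$-structure $\mathfrak A$ supplies the domain, together with evidence $\mathbf E$ that fixes every grounding of every predicate in $\mathcal V$. As in [4], these predicates may be roots or defined predicates. The RELBN *accepts* $\mathfrak A$ if $\mathbb P(B=1,\mathbf E)>0$ and $\mathbb P(A=1\mid B=1,\mathbf E)>1/2$. Equivalently,
$$\mathbb P(A=1,B=1,\mathbf E)-\mathbb P(A=0,B=1,\mathbf E)>0. \tag{1}$$
It accepts $\mathfrak A$ *under the negative rule* if the same holds with $B=0$ in place of $B=1$.

A family of specifications *captures* PP if, for every $\mathcal V$, the classes accepted by its members are exactly the isomorphism-closed classes of $\mathcal V$-structures in PP. Our starting point is:

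**Theorem 1** (Cozman and Mauá [4, Theorem 2]). *RELBNs capture* PP.

In particular, a class accepted under either rule is in PP, since the negative rule can be simulated by defining a proposition as $\neg B$.

## 3. Some background on counting

Saluja, Subrahmanyam and Thakur [13] proved that first-order model counting captures $\#\mathsf P$ on ordered structures. We use their theorem in the following form. For every $\#\mathsf P$ function $g$ of ordered $\mathcal V$-structures, there is a first-order sentence over $\mathcal V$, the order $<$, and some fresh predicates, such that $g$ counts the interpretations of the fresh predicates that satisfy the sentence. (The free individual variables in their formulation can be replaced by singleton unary predicates.) They also proved that universal sentences do not suffice for exact counting. Kontinen [10] characterized the counting hierarchy by second-order majority quantifiers, again over full first-order logic.

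Smaller fragments have mostly been studied through hardness. Dalvi and Suciu [5] classified the conjunctive queries that are $\#\mathsf P$-hard on probabilistic databases. Van den Broeck, Meert and Darwiche [14] removed existential quantifiers from model counting by means of negative weights, and Beame et al. [1] removed negation in the same way.

We need a variant of the usual Skolem normal form, where existence of witnesses is expressed by saying that certain relations are as large as possible.

**Lemma 1.** *Let $\mathcal S$ be an isomorphism-closed class of $\mathcal V$-structures in* PP. *There are a vocabulary $\mathcal U\supseteq\mathcal V$ and a quantifier-free, equality-free formula $\theta(\bar x)$ over $\mathcal U$ with the following properties. The set $\mathcal U\setminus\mathcal V$ contains a binary predicate $<$, a proposition $F$, and predicates $W_1,\dots,W_s$ of arities $k_1+1,\dots,k_s+1$.*

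*(a) In every model of $\forall\bar x\,\theta$, the relation $<$ is a strict partial order. If it is linear, then $|W_i|\le n^{k_i}$ for all $i$.*

*(b) Call an expansion of $\mathfrak A$ to $\mathcal U$* complete *if it satisfies $\forall\bar x\,\theta$, its order is linear, and $|W_i|=n^{k_i}$ for all $i$. Let $c_1$ and $c_0$ count the complete expansions with $F$ true and with $F$ false. Then $c_1\ne c_0$, and $c_1>c_0$ if and only if $\mathfrak A\in\mathcal S$.*

**Proof.** Take a polynomial-time nondeterministic machine that has more accepting than rejecting paths exactly on the encodings of members of $\mathcal S$. Let $g_1$ be twice the number of accepting paths, and let $g_0$ be one more than twice the number of rejecting paths. Both are $\#\mathsf P$ functions. For every ordering of $\mathfrak A$ we have $g_1\ne g_0$, and $g_1>g_0$ if and only if $\mathfrak A\in\mathcal S$.

Represent $g_1$ and $g_0$ by sentences $\phi_1$ and $\phi_0$ with disjoint fresh predicates. Let $\phi$ say that either $F$ and $\phi_1$ hold and the fresh predicates of $\phi_0$ are empty, or $\neg F$ and $\phi_0$ hold and the fresh predicates of $\phi_1$ are empty. Replace each $x=y$ by $\neg(x<y)\wedge\neg(y<x)$, and express $\forall$ through $\neg$ and $\exists$.

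Now remove the quantifiers from the inside out. Given a subformula $\exists y\,\chi(\bar u,y)$ with $\chi$ quantifier-free, introduce fresh predicates $P(\bar u)$ and $W(\bar u,y)$. Replace the subformula by $P(\bar u)$, and add the axioms
$$\chi(\bar u,y)\Rightarrow P(\bar u),\qquad W(\bar u,y)\wedge P(\bar u)\Rightarrow\chi(\bar u,y),$$
$$W(\bar u,y)\wedge y'<y\ \Rightarrow\ P(\bar u)\wedge\neg\chi(\bar u,y').$$
Let $\theta$ be the conjunction of all these axioms, the irreflexivity and transitivity of $<$, and the quantifier-free remainder of $\phi$. The predicates $W$ introduced along the way are $W_1,\dots,W_s$.

If $<$ is linear, $W(\bar u,y)$ implies that $y$ is the least element satisfying $P(\bar u)\Rightarrow\chi(\bar u,y)$. So each $\bar u$ has at most one such $y$, which proves (a). If each $\bar u$ has one, then $P(\bar u)$ is equivalent to $\exists y\,\chi$, and $W$ is determined. Conversely, these values of $P$ and $W$ satisfy the axioms. By induction, complete expansions correspond bijectively to linearly ordered expansions that satisfy $\phi$. Hence $c_b$ is the sum of $g_b$ over all orderings of $\mathfrak A$, and (b) follows. □

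## 4. The descriptive complexity of conjunctive and clausal specifications

Our main result strengthens Theorem 1 as follows.

**Theorem 2.** *Let $\mathcal S$ be an isomorphism-closed class of finite $\mathcal V$-structures with at least two elements. The following are equivalent.*

*(a) $\mathcal S$ is in* PP.

*(b) $\mathcal S$ is the class accepted by a fixed clausal specification.*

*(c) $\mathcal S$ is the class accepted under the negative rule by a fixed conjunctive specification.*

*In (b) and (c) all assessments can be taken to be $1/2$. The definitions of $A$ and $B$ can be taken to contain only propositions. Every other definition, including those of the input predicates, can be taken to be a block of quantifiers followed by at most three atoms with distinct root predicates.*

The proof has three steps. We first remove negation and equality, then remove disjunction, and finally connect the construction to the evidence.

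### 4.1. Tilted coins

For the first two steps it is convenient to let the input act directly on probabilities. A *tilted vocabulary* is a finite set of root predicates that contains, for each $R\in\mathcal V$, a designated predicate $T_R$ of arity larger than that of $R$. An input $\mathfrak A$ determines a product measure $\mu$ on the groundings. A grounding $T_R(\bar a,\bar b)$ with $\bar a\notin R^{\mathfrak A}$ has probability $1/3$. Every other grounding has probability $1/2$.

Two elementary facts recur. First, a fixed tilted vocabulary has at most $n^c$ groundings, for some constant $c$ and all $n\ge2$. Every probability is then a multiple of $6^{-t}$, where $t$ is the number of groundings. So any nonzero integer combination $\delta$ of probabilities satisfies
$$|\delta|\ge 6^{-n^c}. \tag{2}$$
Second, given constants $\kappa$, $c$, $d$ and $0<\gamma<1$, every sufficiently large integer $e$ satisfies
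$$\kappa\,n^{d}\,\gamma^{\,n^e}<6^{-n^c}\qquad\text{for all }n\ge2. \tag{3}$$

We also need independent copies of a tilted vocabulary. To obtain them, append a tuple $\bar z$ of new arguments to every predicate. For a sentence $C$, write $C(\bar z)$ for the result of appending $\bar z$ to all its atoms. Different values of $\bar z$ give independent copies, each distributed according to the original $\mu$.

### 4.2. Doing without negation and equality

The next lemma combines two known devices. One is the conflict graph of local assignments, as in Feige et al. [6]. The other is the amplification of weights until optimal solutions dominate a count, as in Jerrum, Valiant and Vazirani [9] and Roth [12]. Here the amplification must work on the given domain, and it must leave all optimal solutions with exactly the same weight.

**Lemma 2.** *Let $\mathcal S$ be as in Lemma 1. There are a tilted vocabulary and sentences $C_1,\dots,C_m,D_1,D_0$, with $m\ge1$, each an existentially quantified conjunction of at most two atoms with distinct predicates, such that for every $\mathfrak A$:*

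*(a) each of these sentences has probability at least $15/16$;*

*(b) the numbers $f_b=\mu(\neg C_1\wedge\dots\wedge\neg C_m\wedge\neg D_b)$, for $b=0,1$, are different, and $f_1>f_0$ if and only if $\mathfrak A\in\mathcal S$.*

**Proof.** Take $\mathcal U$ and $\theta(\bar x)$ from Lemma 1. Treat the syntactically distinct atoms of $\theta$ as propositional variables, and let $\sigma$ range over the truth assignments to them that satisfy $\theta$.

*Marks.* We introduce auxiliary predicates, called *marks*, on three levels.

- Level 3 has $P^+$ and $P^-$ for each $P\in\mathcal U$, and $M_\sigma$ for each $\sigma$.
- Level 2 has $Z_P$ for each $P\in\mathcal V\cup\{<\}$.
- Level 1 has $Z_P$ for each $P\in\{W_1,\dots,W_s\}$.

The marks $P^+,P^-,Z_P$ have the arity of $P$, and $M_\sigma$ has arity $|\bar x|$. Let $g$ be the number of ground marks, and fix $c$ such that $g\le n^c$ for all $n\ge2$.

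A mark $X(\bar u)$ of level $\ell$ abbreviates $\exists\bar w\,\hat X(\bar u,\bar w)$, where $\hat X$ is a root and $\bar w$ has length $\ell(c+4)$. For $R\in\mathcal V$, the root behind $R^+$ is the tilted predicate $T_R$. Put $L_\ell=n^{\ell(c+4)}$ for $0\le\ell\le3$, so that $L_\ell\ge16\,g\,L_{\ell-1}$.

Ground marks are independent. Call $R^+(\bar a)$ *misplaced* if $R\in\mathcal V$ and $\bar a\notin R^{\mathfrak A}$. A mark of level $\ell$ that is not misplaced has odds $\lambda_\ell=2^{L_\ell}-1$ of being true. A misplaced mark has odds $(3/2)^{L_3}-1$. We have
$$(3/2)^{L_3}-1\le(3/4)^{L_3}\lambda_3,\qquad \lambda_\ell^{-1}\le(3/4)^{L_\ell}. \tag{4}$$

*Conflicts.* The sentences $C_i$ are the existential closures of the following conjunctions:

1. $P^+(\bar y)\wedge P^-(\bar y)$ for $P\in\mathcal U$, and $M_\sigma(\bar x)\wedge M_{\sigma'}(\bar x)$ for $\sigma\ne\sigma'$;
2. $M_\sigma(\bar x)\wedge P^-(\bar u)$ whenever $\sigma$ makes the atom $P(\bar u)$ true, and $M_\sigma(\bar x)\wedge P^+(\bar u)$ whenever $\sigma$ makes it false;
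3. $Z_P(\bar y)\wedge P^-(\bar y)$ for each mark $Z_P$.

Let $D_1$ be $F^-$ and let $D_0$ be $F^+$. With abbreviations expanded, all these sentences have the required shape.

Each ground mark is false with probability at most $(2/3)^{16}$. Instantiating all variables of a conflict by one element shows that it fails with probability at most $2(2/3)^{16}<1/16$. The same bound holds for $D_0$ and $D_1$. This proves (a).

*Quiet sets.* Call a set $\omega$ of ground marks *quiet* if it satisfies no $C_i$. The probability that $\omega$ is exactly the set of true marks is $\pi\cdot\mathrm{wt}(\omega)$. Here $\pi>0$ is the probability that all marks are false, and $\mathrm{wt}(\omega)$ is the product of the odds of the marks in $\omega$.

The marks of level 3 are partitioned into *cells*, namely the sets $\{P^+(\bar a),P^-(\bar a)\}$ and $\{M_\sigma(\bar a)\}_\sigma$. Let $h_3$ be the number of cells, and put
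$$h_2=\binom n2+\sum_{R\in\mathcal V}|R^{\mathfrak A}|,\qquad h_1=\sum_{i=1}^s n^{k_i}.$$
Let $t_\ell$ be the number of marks of level $\ell$ in a quiet set $\omega$. We examine the levels from the top.

By the first group of conflicts, $t_3\le h_3$. Suppose $t_3=h_3$. Then each cell holds exactly one mark, so the marks $P^\pm$ describe a $\mathcal U$-structure $\mathfrak B$. By the second group, the mark $M_\sigma(\bar a)$ in $\omega$ must give the true values in $\mathfrak B$ of all atoms of $\theta(\bar a)$. Hence $\mathfrak B\models\forall\bar x\,\theta$, and $\mathfrak B$ determines all marks of level 3. By the third group, $Z_P(\bar a)\in\omega$ implies $\bar a\in P^{\mathfrak B}$.

Suppose also that no mark in $\omega$ is misplaced, so that $R^{\mathfrak B}\subseteq R^{\mathfrak A}$ for all $R\in\mathcal V$. Since $<$ is a strict partial order, $t_2\le h_2$. Equality holds exactly when $\mathfrak B$ expands $\mathfrak A$, the order is linear, and all permitted marks of level 2 are present.

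If equality does hold, Lemma 1(a) gives $t_1\le h_1$. Equality here holds exactly when $\mathfrak B$ is complete and all permitted marks of level 1 are present.

Call $\omega$ *perfect* if it is quiet, has no misplaced mark, and has $t_\ell=h_\ell$ for all $\ell$. We have shown that a perfect set is determined by a complete expansion of $\mathfrak A$. Conversely, the marks prescribed by a complete expansion form a perfect set. All perfect sets have the same weight
$$w^*=\lambda_3^{h_3}\lambda_2^{h_2}\lambda_1^{h_1}.$$

*The estimate.* Let $\omega$ be quiet but not perfect. Let $\ell$ be the highest level at which it fails, counting a misplaced mark as a failure at level 3. Levels above $\ell$ contribute the same factors as in $w^*$. By the bounds just proved and (4), level $\ell$ contributes at most $(3/4)^{L_\ell}\lambda_\ell^{h_\ell}$. The lower levels contribute at most $2^{gL_{\ell-1}}$ to $\mathrm{wt}(\omega)$ and at least $1$ to $w^*$. As $(3/4)^{16}<2^{-6}$,
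$$\frac{\mathrm{wt}(\omega)}{w^*}\le(3/4)^{L_\ell}\,2^{gL_{\ell-1}}\le2^{-5gL_{\ell-1}}\le2^{-5g}.$$
There are only $2^g$ sets of marks, so the imperfect quiet sets have total weight less than $w^*$.

The perfect sets that avoid $D_b$ are counted by $c_b$. Therefore $f_b=\pi w^*(c_b+\eta_b)$ with $0\le\eta_b<1$. Since $c_1$ and $c_0$ are distinct integers, (b) follows from Lemma 1. □

### 4.3. Doing without disjunction

The number $1-f_b$ is the probability of a disjunction of conjunctive queries. Inclusion–exclusion writes it as a signed sum of probabilities of conjunctive queries, a step also taken in [1]. We must evaluate the sign of such a sum in a single inference.

The failure probability of a conjunction is close to the sum of the failure probabilities of its parts, with an error caused by simultaneous failures. However, the sum we want involves massive cancellation, and that error may exceed it. To overcome this, we run many copies of the construction and switch each copy on by a fair coin. With $N$ copies the signal shrinks by a factor of at most $2^N$, while the error is of order $(3/8)^N$.

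Call a sentence *short* if it is an existentially quantified conjunction of at most three atoms with distinct predicates.

**Lemma 3.** *Let $\mathcal S$ be as in Lemma 1. There are conjunctions $Q_1$ and $Q_0$ of short sentences, over a tilted vocabulary, such that both*
$$\mu(Q_1)-\mu(Q_0)\qquad\text{and}\qquad\mu(Q_1\wedge\neg Q_0)-\mu(\neg Q_1) \tag{5}$$
*are positive when $\mathfrak A\in\mathcal S$ and negative when $\mathfrak A\notin\mathcal S$.*

**Proof.** Take the sentences of Lemma 2. By (2), $|f_1-f_0|\ge6^{-n^c}$ for some constant $c$. Make $N=n^e$ independent copies of their vocabulary, indexed by a tuple $\bar z$ of length $e$. We choose $e$ at the end.

For each pair $J=(I,b)$, with $I\subseteq\{1,\dots,m\}$ and $b\in\{0,1\}$, introduce a fresh root $G_J(\bar z)$, the *switch* of $J$. Define
$$K_{J,C}\equiv\exists\bar z\,\big(G_J(\bar z)\wedge C(\bar z)\big),\qquad Q_J\equiv K_{J,D_b}\wedge\bigwedge_{i\in I}K_{J,C_i}.$$
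Each $K_{J,C}$ is short. Call $J$ *positive* if $|I|+b$ is odd, and *negative* otherwise. Let $Q_0$ be the conjunction of the $Q_J$ with $J$ positive, and let $Q_1$ be the conjunction of those with $J$ negative.

Let $Y_+$ and $Y_-$ count the positive and the negative $J$ for which $Q_J$ is false. We first compute the expected value $\Delta$ of $Y_+-Y_-$.

The probability $\mu(\neg Q_J)$ does not depend on which switch is used. So for this computation we may use one common switch, and write $K_C$ for the indicator of $K_{J,C}$. Then
$$\begin{aligned}
\Delta&=\sum_I(-1)^{|I|}\big(\mu(\neg Q_{(I,1)})-\mu(\neg Q_{(I,0)})\big)\\
&=\mathbb E\Big[(K_{D_0}-K_{D_1})\prod_{i=1}^m(1-K_{C_i})\Big]\\
&=\mathbb E\Big[(1-K_{D_1})\prod_{i=1}^m(1-K_{C_i})\Big]-\mathbb E\Big[(1-K_{D_0})\prod_{i=1}^m(1-K_{C_i})\Big]\\
&=\Big(\frac{1+f_1}{2}\Big)^N-\Big(\frac{1+f_0}{2}\Big)^N.
\end{aligned}$$
The last line holds because, in each copy, either the switch is off or none of $C_1,\dots,C_m,D_b$ is true. Since $(1+x)^N$ has derivative at least $1$ for $x\ge0$, the number $\Delta$ has the sign of $f_1-f_0$, and
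$$|\Delta|\ge2^{-N}\,6^{-n^c}. \tag{6}$$

Return now to the separate switches, and take $J\ne J'$. Suppose that, in one copy, both $G_J\wedge C$ and $G_{J'}\wedge C'$ are false. Then $C$ is false, or $C'$ is false, or both switches are off. By Lemma 2(a), this has probability at most $\frac1{16}+\frac1{16}+\frac14=\frac38$. The copies are independent, so
$$\mu(\neg K_{J,C}\wedge\neg K_{J',C'})\le(3/8)^N.$$
A union bound shows that $\mu(Y_++Y_-\ge2)$ is at most $(3/8)^N$ times a constant depending only on $m$.

When $Y_++Y_-\le1$, both $\mathbf 1_{Q_1}-\mathbf 1_{Q_0}$ and $\mathbf 1_{Q_1\wedge\neg Q_0}-\mathbf 1_{\neg Q_1}$ are equal to $Y_+-Y_-$. In all cases they differ from it by at most $2^m+1$. Hence both quantities in (5) are within $\kappa(3/8)^N$ of $\Delta$, where $\kappa$ depends only on $m$.

By (3), we can choose $e$ so that $\kappa(3/4)^N<6^{-n^c}$ for all $n\ge2$. By (6) the error is then smaller than $|\Delta|$, so both quantities have the sign of $f_1-f_0$. □

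### 4.4. Reading the input

The sentences built so far never mention an input predicate. This matters, because a conjunctive query that mentions an empty relation is simply false. We now produce the tilt from the evidence, as in Example 1. That negative observations can preserve independence is familiar from inference in noisy-or networks [7].

Write $\psi^1$ for $\psi$ and $\psi^0$ for $\neg\psi$.

**Lemma 4.** *Let $\{\wedge,\exists\}\subseteq O$ and $v\in\{0,1\}$. Let $\psi_A$ and $\psi_B$ be equality-free sentences over a tilted vocabulary, with operators in $O$. Suppose that*
$$\delta=\mu(\psi_A\wedge\psi_B^v)-\mu(\neg\psi_A\wedge\psi_B^v)$$
*is nonzero for every $\mathfrak A$. Then there is an $O$-specification, with all assessments $1/2$, in which*
$$\mathbb P(A=1,B=v,\mathbf E)-\mathbb P(A=0,B=v,\mathbf E)$$
*is always nonzero and has the sign of $\delta$. It defines $A$ and $B$ by $\psi_A$ and $\psi_B$ with some atoms lengthened, and it defines each input predicate by an existentially quantified conjunction of two root atoms.*

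**Proof.** By (2), $|\delta|\ge6^{-n^c}$ for some $c$. For each $R\in\mathcal V$, replace $T_R$ by two roots $T_R^*$ and $T_R'$, each with $e$ more arguments than $T_R$. In $\psi_A$ and $\psi_B$, replace each atom $T_R(u_1,\dots,u_k)$ by $T_R^*(u_1,\dots,u_k,u_k,\dots,u_k)$. Use the resulting sentences to define $A$ and $B$. Give every root the assessment $1/2$, and define
$$R(\bar x)\equiv\exists\bar y\,\big(T_R^*(\bar x,\bar y)\wedge T_R'(\bar x,\bar y)\big).$$

Split the evidence into its negative part $\mathbf E^-$ and its positive part $\mathbf E^+$. The event $\mathbf E^-$ has positive probability. It says that, for $\bar a\notin R^{\mathfrak A}$, no pair $T_R^*(\bar a,\bar b)$, $T_R'(\bar a,\bar b)$ is jointly true. These pairs are disjoint. So, given $\mathbf E^-$, the groundings of the roots other than the $T_R'$ are independent. Each $T_R^*(\bar a,\bar b)$ with $\bar a\notin R^{\mathfrak A}$ has probability $1/3$, and the rest have probability $1/2$. Thus the groundings on which $A$ and $B$ depend have distribution $\mu$, and
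$$\mathbb P(A=1,B=v\mid\mathbf E^-)-\mathbb P(A=0,B=v\mid\mathbf E^-)=\delta.$$

Intersecting both events with $\mathbf E^+$ changes this difference by at most
$$\mathbb P(\neg\mathbf E^+\mid\mathbf E^-)\le|\mathcal V|\,n^r\,(3/4)^{n^e},$$
where $r$ bounds the arities in $\mathcal V$. By (3), this is less than $|\delta|$ for a suitable $e$. □

### 4.5. Capturing PP

**Proof of Theorem 2.** Theorem 1 shows that (b) and (c) each imply (a).

Assume (a), and take $Q_1,Q_0$ from Lemma 3. Apply Lemma 4 with $\psi_A=Q_1$, $\psi_B=Q_1\wedge Q_0$ and $v=0$. Here $\delta$ is the second quantity in (5). We obtain a conjunctive specification that accepts $\mathcal S$ under the negative rule, and whose conditional probability is always defined and different from $1/2$. Naming each short sentence by a proposition gives the stated shape. This proves (c).

For (b), write $\mathfrak A^c$ for $\mathfrak A$ with every relation complemented. The class $\mathcal S'=\{\mathfrak A:\mathfrak A^c\notin\mathcal S\}$ is in PP, because PP is closed under complement. Let $\tau'$ be the conjunctive specification just constructed, now for $\mathcal S'$. Obtain $\tau$ by replacing $\wedge$ with $\vee$ and $\exists$ with $\forall$.

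Negating all root groundings preserves their distribution. By De Morgan's laws, it turns every predicate of $\tau'$ into the negation of the corresponding predicate of $\tau$. Therefore
$$\mathbb P_\tau(A=1\mid B=1,\mathbf E_{\mathfrak A})=1-\mathbb P_{\tau'}(A=1\mid B=0,\mathbf E_{\mathfrak A^c}).$$
As there are no ties, this exceeds $1/2$ exactly when $\mathfrak A^c\notin\mathcal S'$, that is, when $\mathfrak A\in\mathcal S$. □

### 4.6. A comment

Each sentence $K_{J,C}$ is very simple on its own. It repeats no predicate, and the sets of atoms containing any two of its variables are nested or disjoint. It is thus a hierarchical query without self-joins, and its probability can be computed in polynomial time on any database with independent tuples [5]. All the power of PP comes from taking a conjunction of such queries over shared roots.

The theorem concerns exact threshold decisions. It says that any decision made by a RELBN can be made by a clausal one on the same domain, with larger arities and possibly a far smaller margin. It does not say that the two specifications assign the same probabilities.

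## 5. Which operators suffice?

We return to the original rule, where $B$ is observed to be true. Under this rule conjunction and disjunction play different roles.

**Theorem 3.** *Let $O\subseteq\{\neg,\wedge,\vee,\exists,\forall\}$ contain $\wedge$ or $\vee$. On structures with at least two elements, $O$-specifications capture* PP *if and only if $O$ contains a quantifier and is none of*
$$\{\wedge,\exists\},\qquad\{\wedge,\forall\},\qquad\{\vee,\exists\}.$$
*In all remaining cases they cannot even decide whether a structure with one unary predicate has even size.*

**Proof.** Suppose first that $O$ meets the condition. If it contains negation, it can express $\vee$ and $\forall$, and Theorem 2 applies. Otherwise it contains one of $\{\vee,\forall\}$, $\{\wedge,\vee,\exists\}$ and $\{\wedge,\exists,\forall\}$. The first is again covered by Theorem 2. For the other two, take $Q_1,Q_0$ from Lemma 3 and put $q_b=\mu(Q_b)$. By Lemma 4, it suffices to find $\psi_A$ and $\psi_B$ such that $\psi_A$ implies $\psi_B$ and $\delta=2\mu(\psi_A)-\mu(\psi_B)$ has the sign of $q_1-q_0$.

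*The set $\{\wedge,\vee,\exists\}$.* With fresh root propositions $X$ and $X'$, let
$$\psi_A=X\wedge(X'\vee Q_1),\qquad\psi_B=X\vee Q_0. \tag{7}$$
Then $\delta=(1+q_1)/2-(1+q_0)/2=(q_1-q_0)/2$.

*The set $\{\wedge,\exists,\forall\}$.* We imitate (7) with the help of a distinguished element. Make independent copies $Q_b(z,y)$, take fresh binary roots $U_0,U_1$, and define
$$\begin{aligned}
V_b(z)&\equiv\exists y\,\big(U_b(z,y)\wedge Q_b(z,y)\big),\\
B'(z)&\equiv Q_0(z,z)\wedge Q_1(z,z)\wedge V_0(z),\\
A'(z)&\equiv B'(z)\wedge U_0(z,z)\wedge V_1(z).
\end{aligned}$$
Put $p=\mu(Q_0\wedge Q_1)>0$ and $\rho_b=(1-q_b/2)^{n-1}$, and fix an element $a$. Given $Q_0(a,a)\wedge Q_1(a,a)$, the formula $V_b(a)$ fails with probability $\rho_b/2$. Under the same condition, $U_0(a,a)$ implies $V_0(a)$ and is independent of $V_1(a)$. Hence
$$\delta':=2\mu(A'(a))-\mu(B'(a))=p(1-\rho_1/2)-p(1-\rho_0/2)=p(\rho_0-\rho_1)/2.$$
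This does not depend on $a$, and it has the sign of $q_1-q_0$ because $n\ge2$.

To select the element, take a fresh root $H(z,\bar w)$ with $|\bar w|=e$, and let
$$\psi_A=\exists z\,\big(A'(z)\wedge\forall\bar w\,H(z,\bar w)\big),\qquad\psi_B=\exists z\,\big(B'(z)\wedge\forall\bar w\,H(z,\bar w)\big).$$
Each element satisfies $\forall\bar w\,H(z,\bar w)$ independently, with probability $r=2^{-n^e}$. Separating the cases of zero, one, and several such elements gives
$$\big|\delta-nr(1-r)^{n-1}\delta'\big|\le n^2r^2/2.$$
By (2) and (3), choose $e$ so that $2nr<|\delta'|\le1$ for all inputs. Then $(1-r)^{n-1}\ge1/2$, and the error is less than $nr|\delta'|/2$. So $\delta$ has the sign of $\delta'$.

For the converse, let $\mathcal V=\{R\}$ with $R$ unary. In each remaining case we give one structure of each size on which the decision is eventually constant. We unfold all definitions down to the roots.

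Three of the cases rest on one observation. A finite sum $\sum_i a_i\exp(p_i(n))$, with real polynomials $p_i$, has eventually constant sign. To see this, absorb the constant terms of the $p_i$ into the $a_i$ and merge equal polynomials. If any term survives, one of them dominates the others.

*No quantifiers.* Let $R$ be full. The values of $A$ and $B$ depend only on the root propositions. Given these, the events $R(a)$ are independent and equally likely. So the left side of (1) has the form $\sum_i a_i\gamma_i^{\,n}$ with $\gamma_i\ge0$, and the observation applies.

*The set $\{\wedge,\forall\}$.* Let $R$ be full. Each of $A$, $B$ and $\mathbf E$ says that all root groundings in some set are true. Membership in that set depends only on the predicate and on the pattern of equalities among its arguments. The number of tuples with a given pattern is a polynomial in $n$. So, for large $n$, each intersection of these events has probability either identically zero or $\exp(p(n))$ for a polynomial $p$. The left side of (1) is $2\mathbb P(A,B,\mathbf E)-\mathbb P(B,\mathbf E)$, and the observation applies.

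*The set $\{\vee,\exists\}$.* Let $R$ be empty. Now each of $\neg A$, $\neg B$ and $\mathbf E$ says that all groundings in such a set are false. The left side of (1) is the expected value of $(1-2\cdot\mathbf 1_{\neg A})(1-\mathbf 1_{\neg B})\mathbf 1_{\mathbf E}$. Expanding the product, the observation applies again.

*The set $\{\wedge,\exists\}$.* Let $R$ be full, and let $\rho(x)$ be the conjunctive query to which $R(x)$ unfolds. If a root with assessment $0$ occurs in $A$, $B$ or $\rho$, all these inputs are rejected. So assume that none does.

Let $\alpha$ be the product of the assessments of the root propositions that occur in $A$ but in neither $B$ nor $\rho$. These propositions are independent of $B$ and $\mathbf E$, so $\mathbb P(A\mid B,\mathbf E)\le\alpha$ for every $n$.

Let $\Lambda$ be the event that all atoms without quantified variables, in $B$ and in every $\rho(a)$, are true. It is implied by $B\wedge\mathbf E$, and the root groundings remain independent given $\Lambda$. To satisfy $\rho(a)$, try mapping all its quantified variables to one element $b\ne a$. Given $\Lambda$, this yields $n-1$ independent trials, each with success probability bounded below by a positive constant. The same kind of trial works for $B$, and for the atoms of $A$ that are not propositions.

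By a union bound, all of these hold with probability tending to $1$ given $\Lambda$. Hence $\mathbb P(A\mid B,\mathbf E)\to\alpha$. If $\alpha>1/2$, all large inputs of this form are accepted. If $\alpha\le1/2$, all are rejected. □

In particular, the negative rule cannot be dropped from Theorem 2(c).

## 6. Inputs at the roots, and comparing queries

In a probabilistic database the input relations are stored rather than defined. This corresponds to requiring that input predicates be roots. Negation and equality remain unnecessary in this setting, but empty relations become an obstacle for conjunctive specifications.

**Theorem 4.** *Require every input predicate to be a root with assessment $1/2$. On structures with at least two elements:*

*(a) $\{\wedge,\vee,\exists\}$-specifications capture* PP;

*(b) for every isomorphism-closed $\mathcal S$ in* PP, *some conjunctive specification, under the negative rule, agrees with $\mathcal S$ on all structures that have no empty input relation;*

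*(c) the restriction in (b) cannot be removed.*

**Proof.** Given $\mathbf E$, the input atoms have fixed values and the other roots are unaffected. We modify the proof of Lemma 2 by tilting nothing, so that no mark is misplaced. For each $R\in\mathcal V$, add the conflict $\exists\bar y\,(R(\bar y)\wedge R^-(\bar y))$, and let $Z_R$ conflict with $R^+$ instead of $R^-$.

When all cells are filled, we now have $R^{\mathfrak B}\supseteq R^{\mathfrak A}$, and the marks $Z_R$ lie in the complement of $R^{\mathfrak B}$. In $h_2$, replace $|R^{\mathfrak A}|$ by the size of its complement. Perfect sets then correspond to complete expansions as before, and the estimates are unchanged. So Lemma 2(b) holds for all inputs. Lemma 2(a) holds when no input relation is empty, since each new conflict can then be instantiated at a tuple of $R^{\mathfrak A}$.

For (a), use (7) with $Q_1=D_0\vee\bigvee_iC_i$ and $Q_0=D_1\vee\bigvee_iC_i$. Then $q_1-q_0=f_1-f_0$.

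For (b), repeat the proof of Lemma 3, leaving the input atoms uncopied, and define $A\equiv Q_1$ and $B\equiv Q_1\wedge Q_0$.

For (c), consider the class of structures of even size whose unary relation $R$ is empty, and unfold $A$ and $B$. If neither mentions $R$, the decision does not depend on $R$. If $A$ mentions $R$, every structure with $R$ empty is rejected. If only $B$ mentions $R$, then $B=0$ is certain on those structures, and the decision is whether $\mathbb P(A=1)>1/2$. That probability is nondecreasing in $n$, so the decision cannot alternate. □

Whether one conjunctive query logically implies another is decidable [2]. The corresponding question about probabilities is not, even without evidence.

**Theorem 5.** *It is undecidable whether two given Boolean conjunctive queries $Q_1,Q_0$, without equality and over roots with assessment $1/2$, satisfy $\mathbb P(Q_1)\le\mathbb P(Q_0)$ for every domain size $n\ge2$.*

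**Proof.** By Trakhtenbrot's theorem [11], it is undecidable whether a relational first-order sentence $\psi$ has a finite model with at least two elements. Take $\mathcal V$ empty. Using $F$ and one more fresh proposition, write a sentence $\phi$ that has, on each domain, exactly one model with $F$ false, and two models with $F$ true for each model of $\psi$.

The proofs of Lemmas 1–3 use $\mathcal S$ only through such a sentence $\phi$. They are effective, since all exponents can be computed from the displayed bounds. With $\mathcal V$ empty, nothing is tilted. So they produce $Q_1$ and $Q_0$ such that, for $n\ge2$, we have $\mathbb P(Q_1)>\mathbb P(Q_0)$ exactly when $\psi$ has a model of size $n$. □

## 7. Conclusion

On structures with at least two elements, and with evidence allowed on defined predicates, the correspondence between Bayesian network specifications and PP needs only positive clauses and fair coins. Probability supplies the rest of the logic. Heavily weighted conflicts stand in for negation, equality and witnesses. Rare failures add up and stand in for the missing connective. Observations pass the input along by changing the bias of coins.

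Several questions remain. Theorem 3 does not cover operator sets with no binary connective. We do not know whether the three atoms in Theorem 2 can be reduced to two while keeping the same shape. Finally, our arguments preserve strict inequalities only. It would be interesting to know which properties can be expressed by exact equalities between probabilities of conjunctive queries, and hence by independence statements in conjunctive specifications.
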